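# The Price of Lifting Finite-Sample Gaussian Approximation of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random network of width $m$ can be compared with its Gaussian process limit on finite sample sets or as a random function. For a polynomial activation of degree $r$ in dimension $d$, Wiederhold, Ayday and Ghoshdastidar lift a bound on the error per sample to the supremum norm, losing a factor $(r+1)^d$. We ask whether anything has to be lost: can a network be close to Gaussian on every finite sample set, of every size, and yet far from Gaussian as a function? We show that it can, and that up to polynomial factors the only possible cause is a single large neuron. When $d$ is proportional to $r$, we compute the exponents of both critical widths, for monomials and for the worst case over all polynomials and compact input sets. For $z^r$ and $d=r$, finite samples become Gaussian at width about $e^{1.245r}$, and the function only at about $e^{2.356r}$. A superpolynomial gap remains in every fixed dimension $d\ge2$.

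**Keywords:** neural network Gaussian process, critical width, Wasserstein distance

## 1 Introduction

Neal (1996) observed that a shallow network with random weights turns into a Gaussian process as its width grows. The same holds for deep networks (Lee et al., 2018), and the limit is known as the neural network Gaussian process (NNGP). To replace a network by its NNGP, one needs to know how wide the network must be. Existing answers compare the two either on finitely many inputs or as random functions. Table 1 lists those that track the degree of a polynomial activation.

| | Result | Activation | Inputs | Metric | Width for $d=r$ | Shown necessary |
|---|---|---|---|---|---|---|
| finite sample | Theorem 2 | $z^r$ | sphere | $\mathcal W_{2,n}$, all $n$ | $e^{1.245r}$ | yes |
| | Theorem 2 | polynomial | compact | $\mathcal W_{2,n}$, all $n$ | $e^{2.271r}$ | yes |
| functional | Eldan et al. (2021) | polynomial | sphere | $\mathcal W_1(\mathcal C^0)$ | $e^{O(r\log r)}$ | no |
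| | Klukowski (2022) | polynomial | sphere | $\mathcal W_2(L^2)$ | $e^{O(r)}$ | no |
| | Wiederhold et al. (2026) | polynomial | compact | $\mathcal W_2(\mathcal C^0)$ | $e^{2r\log r}$ or more | no |
| | Theorem 2 | $z^r$ | sphere | $\mathcal W_2(\mathcal C^0)$ | $e^{2.356r}$ | yes |
| | Theorem 2 | polynomial | compact | $\mathcal W_2(\mathcal C^0)$ | $e^{3.135r}$ | yes |

*Table 1: Widths at which the bounds become small as $d=r\to\infty$, for activations of unit Gaussian norm. Exponents are rounded, and "polynomial" refers to the worst case. Eldan et al. use random signs in the output layer, and Klukowski draws the hidden weights from a sphere.*

**Finite-Sample Convergence.** On $n$ fixed inputs, Basteri and Trevisan (2024) obtain the rate $m^{-1/2}$ in the quadratic Wasserstein distance. Trevisan (2023) and Celli and Peccati (2025) improve it to $m^{-1}$ for non-degenerate kernels. All these constants depend on the inputs. Wiederhold et al. (2026) pass to the error per sample, $\mathcal W_{2,n}$, and bound it uniformly in $n$ under an effective-rank condition on the kernel matrix.

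**Functional Convergence.** Bounds in function space are due to Eldan et al. (2021), Klukowski (2022), Balasubramanian et al. (2023) and Favaro et al. (2025), among others. Wiederhold et al. (2026) deduce theirs from the finite-sample bound, by refining a grid and comparing the supremum and $L^2$ norms of a polynomial. This lifting preserves the rate and multiplies the constant by $(r+1)^d$. It does not say whether the function really needs more neurons than its samples do.

**Growing Degree and Dimension.** A monomial network is a sum of rank-one tensors. At fixed order, the norms of such sums are studied by Al-Ghattas et al. (2025), and their total variation distance from a Gaussian tensor by De and Kunisky (2026). At a single input and growing degree, the network resembles the sums of random exponentials of Ben Arous et al. (2005). Sample sizes exponential in the degree also appear in polynomial regression (Glasserman and Yu, 2004; see Weinberger, 2026, for sampling thresholds on the Boolean cube).

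> A bound on the error per sample that holds for all sample sets at once looks almost like a functional bound. Does a network become Gaussian as a function as soon as it is Gaussian on every finite sample set? If not, what prevents it, and how much more width is needed? We are not aware of earlier work on this question.

**Contribution.** Theorem 1 is a lifting theorem with a converse. It replaces $(r+1)^d$ by powers of $d\log(er)$, at the cost of a change of width and one extra term. That term depends on a single neuron, and the converse shows that it is necessary. Theorem 2 finds the exponents of the two critical widths for every positive limit of $d/r$ and shows that they always differ. Between them, the network is Gaussian on any sample set fixed in advance, but it is exponentially large in the direction of its longest weight vector. Theorem 3 locates the corresponding gap in fixed dimension.

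Section 2 defines the two distances and gives a finite-sample bound valid for all sample sets. Section 3 states the theorems and sketches their proofs, and Section 4 discusses extensions and limits. Full proofs are in the appendices.

## 2 Preliminaries and a uniform finite-sample bound

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$, $\|\cdot\|$ for the Gaussian $L^2$ norm, and $\|g\|_S=\sup_S|g|$. The space $\mathcal P_q$ consists of the polynomials on $\mathbb R^d$ of degree at most $q$, and $h_0,h_1,\dots$ are the orthonormal Hermite polynomials. The letter $C$ denotes absolute constants. A quantity is $e^{-\Omega(r)}$ if it is at most $e^{-\beta r}$ for some $\beta>0$ and all large $r$.

### 2.1 The network and its limit

**Definition 1 (network and NNGP).** Let $\phi$ be a polynomial of degree at most $r\ge1$, let $I\subset\mathbb R^d$ be compact and nonempty, and put $v_x(w)=\phi(\langle w,x\rangle)$. The pair $(\phi,I)$ is *admissible* if $\|v_x\|\le1$ for all $x\in I$. The network and its NNGP are
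$$
f_m(x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,v_x(w_i),\qquad G(x)=\xi(v_x),
$$
where $a_i\sim\gamma_1$ and $w_i\sim\gamma_d$ are independent, and $\xi$ is the isonormal Gaussian process on $L^2(\gamma_d)$.

Both processes have paths in $\mathcal P_r$ and covariance $\langle v_x,v_y\rangle$. Admissibility only fixes the scale of the output. The weight variances of Wiederhold et al. (2026) are absorbed into $\phi$ and $I$, and a hidden bias is one additional constant input coordinate. We omit the output bias, which cannot increase either of the following distances.

### 2.2 The two distances

**Definition 2 (finite-sample and functional distance).** For $\mathcal X=(x_1,\dots,x_n)\in I^n$, let $\mathcal W_{2,n}(f_m[\mathcal X],G[\mathcal X])^2$ be the infimum of $\frac1n\sum_i\mathbb E(f_m(x_i)-G(x_i))^2$ over all couplings. Set
$$
\mathcal D_{\rm fin}(m)=\sup_{n\ge1}\ \sup_{\mathcal X\in I^n}\mathcal W_{2,n}\bigl(f_m[\mathcal X],G[\mathcal X]\bigr),\qquad
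\mathcal D_{\rm fun}(m)=\inf_{\text{couplings}}\bigl(\mathbb E\|f_m-G\|_I^2\bigr)^{1/2}.
$$

Thus $\mathcal D_{\rm fun}$ is the distance $\mathcal W_2^{\mathcal C^0(I)}$, and $\mathcal D_{\rm fin}\le\mathcal D_{\rm fun}$. The independent coupling gives $\mathcal D_{\rm fin}\le\sqrt2$. Inputs may be repeated, which makes no difference if $I$ has no isolated points.

### 2.3 A bound that does not depend on the sample set

For a finite-dimensional space $V$ of polynomials, let
$$
Q_V(w)=\max\{u(w)^2:u\in V,\ \|u\|\le1\}.
$$
This is the sum of the squares of any orthonormal basis of $V$. The next bound combines the conditional Gaussian coupling of Basteri and Trevisan (2024) with the use of $Q_V$ familiar from least squares (Cohen et al., 2013). It needs no effective-rank condition.

**Proposition 1 (uniform finite-sample bound).** *Let $(\phi,I)$ be admissible and $E\subset\mathbb R^d$ a Borel set. Suppose that $\operatorname{dist}(v_x,V)\le\delta_V$ and $\|v_x1_{E^c}\|\le\delta_E$ for all $x\in I$. Then*
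$$
\mathcal D_{\rm fin}(m)\le3\delta_V+2\delta_E+\Bigl(\frac{\sup_EQ_V}{m}\Bigr)^{1/2}.
$$

## 3 From Finite Samples to Functions: Two Critical Widths

The distance $\mathcal D_{\rm fin}$ averages over inputs chosen before the weights are drawn. The supremum norm also sees the input at which a given neuron is largest. We record the size of that peak, and its Lindeberg term, by
$$
F(w)=\sup_{x\in I}|v_x(w)|,\qquad L(M)=\mathbb E\bigl[F^2;\ F^2>M\bigr],\qquad w\sim\gamma_d .
$$

**Theorem 1 (lifting up to one neuron).** *Let $(\phi,I)$ be admissible and put $\Gamma=d\log(er)$.*

1. *For all integers $1\le k\le m$,*
$$
\mathcal D_{\rm fun}(m)^2\le C\Bigl[\Gamma\,\mathcal D_{\rm fin}(k)^2+\Gamma^3L(k)+\Gamma^2\Bigl(\Gamma+\log\frac mk\Bigr)^2\frac km\Bigr].
$$
2. *Conversely, $\mathcal D_{\rm fun}(m)\ge\mathcal D_{\rm fin}(m)$, and for all $M\ge C\Gamma m$,*
$$
\mathcal D_{\rm fun}(m)\ge\tfrac17\min\{L(M),\,M/m\}^{1/2}-2e^{-M/(64m)} .
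$$

Up to polynomial factors in the accuracy and the width, functional approximation therefore holds exactly when $\mathcal D_{\rm fin}$ and $L$ are both small. The next theorem shows that the second requirement can be much stronger than the first. It covers two settings, each with a number $\eta$ and a function $\Lambda$.

- **(M) The monomial.** Here $\phi(z)=z^r/\sqrt{(2r-1)!!}$ and $I$ is the unit sphere. By homogeneity, the unit ball gives the same distances. Put $\eta=\frac12$ and $\Lambda(t)=\Lambda_{\rm M}(t)=1+\log(t/2)$.
- **(W) The worst case.** Here each distance is replaced by its supremum over all admissible pairs. Put $\eta=1$ and $\Lambda(t)=\Lambda_{\rm W}(t)=\min_{0<s\le1}\{\frac{st}{1+s}-\log s\}$.

For $\lambda>0$ define
$$
R_\lambda(t)=\tfrac12\Bigl(t-\lambda-\lambda\log\frac t\lambda\Bigr),\qquad
H_\lambda(\ell)=(\ell+\lambda)\log(\ell+\lambda)-\ell\log\ell-\lambda\log\lambda .
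$$
Let $\ell_*>0$ solve $\ell(\ell+\lambda)=\eta\lambda$, and let $t_*$ be the largest solution of $R_\lambda(t)=\Lambda(t)$.

**Theorem 2 (main result: two critical widths).** *Let $r\to\infty$ with $d/r\to\lambda\in(0,\infty)$ and $r^{-1}\log m\to c\in[0,\infty)$. In either setting, put*
$$
c_{\rm fin}=R_\lambda(\lambda+4\eta)+H_\lambda(\ell_*),\qquad c_{\rm fun}=\Lambda(t_*).
$$
*Then $c_{\rm fin}<c_{\rm fun}$, and*
$$
\mathcal D_{\rm fin}(m)\to\begin{cases}\sqrt2,&c<c_{\rm fin},\\0,&c>c_{\rm fin},\end{cases}
\qquad\quad
\mathcal D_{\rm fun}(m)\to\begin{cases}\infty,&c<c_{\rm fun},\\0,&c>c_{\rm fun}.\end{cases}
$$

Taking $\lambda=1$ gives the exponents in Table 1. Between the thresholds, functional approximation fails for typical initialisations.

**Corollary 1.** *In setting (M), let $c_{\rm fin}<c<c_{\rm fun}$. Then $\mathcal D_{\rm fin}(m)\to0$ and $\mathbb E\|G\|_I^2=O(r\log r)$, but there is $\beta>0$ such that $\|f_m\|_I\ge e^{\beta r}$ with probability tending to one.*

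In fixed dimension the thresholds separate at second order.

**Theorem 3 (fixed dimension).** *In setting (M), fix $d\ge2$ and $y\in\mathbb R$, and let $m=\lceil\exp(r+y\sqrt{r\log r})\rceil$. As $r\to\infty$,*
$$
\mathcal D_{\rm fin}(m)\to\begin{cases}\sqrt2,&y<0,\\0,&y>0,\end{cases}
\qquad\quad
\mathcal D_{\rm fun}(m)\to\begin{cases}\infty,&y<\sqrt{d-1},\\0,&y>\sqrt{d-1}.\end{cases}
$$

### 3.1 Proof Sketch

The lifting has three steps: discretization, coupling and averaging. The two thresholds are then computed separately. Appendix C contains the details.

**Discretization.** We keep the supremum norm and restrict it to a finite set. The construction by Fekete points is known (Bloom et al., 2012).

**Lemma 1 (norming set).** *There is a finite $S\subset I$ with $\log(2|S|)\le3\Gamma$ such that $\|g\|_I\le6\|g\|_S$ for all $g\in\mathcal P_r$.*

**Coupling.** Each sample set has its own optimal coupling, which is accurate only on average over the set. Because $\mathcal D_{\rm fin}$ covers all sample sets, a minimax argument gives one coupling that is accurate at each input.

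**Lemma 2 (one coupling for all inputs).** *For every finite $S\subset I$ there is a coupling of $f_k$ and $G$ with $\max_{x\in S}\mathbb E(f_k(x)-G(x))^2\le\mathcal D_{\rm fin}(k)^2$.*

**Averaging.** It remains to move the maximum inside the expectation. We divide the neurons into blocks of size $k$ and couple the blocks independently, as in classical strong approximation (Dudley and Philipp, 1983). The error is then a sum of independent terms. Its maximum over $S$ costs powers of $\log|S|$ and the size of the largest term, as is usual for sums in Banach spaces (Ledoux and Talagrand, 1991). The largest term produces $L$.

**The finite-sample threshold.** Let $\Pi_l$ be the orthogonal projection in $L^2(\gamma_d)$ onto the functions whose restriction to each centred sphere is a spherical harmonic of degree $l$. For $d\ge2$ put $\omega_l=l(l+d-2)/(d-1)$.

**Lemma 3 (Hermite degree determines harmonic degree).** *Let $p\in\operatorname{span}\{h_j:q_0\le j\le q\}$ and $v(w)=p(\langle w,u\rangle)$ with $|u|=1$. For every $\tau>0$,*
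$$
\sum_{l:\ \omega_l\notin[q_0-\tau,\,q+\tau]}\|\Pi_lv\|^2\le\frac{2q^2}{(d-1)\tau^2}\,\|p\|^2 .
$$

The activations that determine the threshold have Hermite degree about $\eta r$. By Lemma 3, their NNGP is spread over the harmonics of degree about $\ell_*r$, and there are about $e^{rH_\lambda(\ell_*)}$ of these. Its variance comes from neurons with $|w|^2\approx(\lambda+4\eta)r$, which form a fraction of about $e^{-rR_\lambda(\lambda+4\eta)}$ of all neurons. At $c_{\rm fin}$ there is one such neuron for each harmonic.

**The functional threshold.** Neurons with $|w|^2\approx tr$ first appear at width $e^{rR_\lambda(t)}$. Their squared peak height is about $e^{r\Lambda(t)}/m$, so they remain visible until width $e^{r\Lambda(t)}$. The last visible neurons have $t=t_*$. Theorem 1 shows that nothing else delays convergence.

## 4 Discussion

A uniform bound per sample lifts at polynomial cost unless one neuron stands out from the sum. For Gaussian weights and large degree, this exception occurs over an exponentially long range of widths. In particular, by Corollary 1, no comparison of the two distances at equal width can avoid an exponential factor.

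**Beyond Polynomial Activations.** The proof of Theorem 1(1) uses polynomials only through Lemma 1. Fix a Lipschitz $\phi$ and a compact $I$, and let $S$ instead be an $m^{-4}$-net of $I$, so that $\Gamma$ is replaced by $O(\log m)$. The $\frac12$-Hölder seminorms of $f_m$ and $G$ have second moments $O(m)$ and $O(1)$ (Wiederhold et al., 2026, proof of Theorem 2). The discretization error is therefore $O(m^{-3/2})$, and $L(k)$ decays exponentially in $k$. Choosing $k=\lceil m^{1/(1+2\alpha)}\rceil$ gives
$$
\mathcal D_{\rm fin}(m)=O(m^{-\alpha})\quad\Longrightarrow\quad\mathcal D_{\rm fun}(m)=O\bigl(m^{-\alpha/(1+2\alpha)}\log^2m\bigr).
$$
This loss in the exponent does not depend on $d$. The interpolation inequality proposed in that paper multiplies the exponent by at most $2/(2+d)$.

**Sharpness.** Theorem 1 locates critical widths, but it does not preserve rates. For fixed $r$ and $d$ it turns $m^{-1/2}$ into $m^{-1/4}\log^2m$, so the norm comparison of Wiederhold et al. is better as $m\to\infty$. We do not determine the behaviour exactly at the thresholds.

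**Deeper networks.** The averaging step needs independent blocks. In a deep network the blocks share their earlier layers, and we do not know whether single neurons remain the only obstruction.

## AI Disclosure

The results and text of this paper were produced by Claude (Anthropic).

## A Auxiliary results

The following inequalities are standard; compare Chernozhukov et al. (2015).

**Lemma 4 (maximal inequalities).** *Let $T$ be a finite set with $\log(2|T|)\le\Theta$.*

1. *If each $Z_t$ is a centred Gaussian variable or a Rademacher sum, then $\mathbb E\max_tZ_t^2\le C\Theta\max_t\mathbb EZ_t^2$.*
2. *If $Y_i$ are independent integrable vectors in $[0,\infty)^T$, then*
$$\mathbb E\max_t\sum_iY_i(t)\le2\max_t\sum_i\mathbb EY_i(t)+C\Theta\,\mathbb E\max_{i,t}Y_i(t).$$
3. *If $D_i$ are independent, centred, square-integrable vectors in $\mathbb R^T$, then*
$$\mathbb E\max_t\Bigl(\sum_iD_i(t)\Bigr)^2\le C\Theta\max_t\sum_i\mathbb ED_i(t)^2+C\Theta^2\,\mathbb E\max_{i,t}D_i(t)^2.$$

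*Proof.* Part (1) follows by integrating a union bound for sub-Gaussian tails. In (2), call the left side $a$, and put $\mu=\max_t\sum_i\mathbb EY_i(t)$ and $b=\mathbb E\max_{i,t}Y_i(t)$. Symmetrisation, (1) and the Cauchy–Schwarz inequality give
$$
a\le\mu+C\sqrt\Theta\,\mathbb E\Bigl(\max_t\sum_iY_i(t)^2\Bigr)^{1/2}\le\mu+C\sqrt{\Theta ab},
$$
which implies (2). In (3), symmetrisation and (1) bound the left side by $C\Theta\,\mathbb E\max_t\sum_iD_i(t)^2$, and (2) applies. ∎

We also use four classical facts.

**(F1)** Mehler's formula states that $\sum_js^jh_j(z)^2=(1-s^2)^{-1/2}e^{sz^2/(1+s)}$ for $0<s<1$. Multiplying over coordinates gives
$$
Q_{\mathcal P_q}(w)\le s^{-q}(1-s^2)^{-d/2}\exp\Bigl(\frac{s|w|^2}{1+s}\Bigr).\tag{1}
$$
For $t>4$, the minimum defining $\Lambda_{\rm W}(t)$ is attained at the $s<1$ with $t=(1+s)^2/s$. For this $s$,
$$
\Lambda_{\rm W}(t)=1+s-\log s<\frac t2,\qquad\Lambda_{\rm W}'(t)=\frac s{1+s}\le\frac2t.\tag{2}
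$$

**(F2)** For $j\le r$, the polynomial $h_j$ is positive and nondecreasing on $[2\sqrt r,\infty)$. The Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9) gives $r^{-1}\log h_r(\sqrt{tr})^2\to\Lambda_{\rm W}(t)$ for $t>4$.

**(F3)** Let $d/r\to\lambda$ and $w\sim\gamma_d$. The density of $|w|$ at $\sqrt{tr}$ is $e^{-rR_\lambda(t)+o(r)}$, locally uniformly in $t>0$. The same expression gives $\mathbb P(|w|^2\ge tr)$ for $t>\lambda$ and $\mathbb P(|w|^2\le tr)$ for $0<t<\lambda$.

**(F4)** For $d\ge3$, the spherical harmonics of degree $l$ form a space of dimension $N_l=\binom{l+d-2}{d-2}+\binom{l+d-3}{d-2}$, which increases with $l$. If $d/r\to\lambda$ and $l/r\to\ell>0$, then $N_l=e^{rH_\lambda(\ell)+o(r)}$ by Stirling's formula.

## B Proofs of Section 2

*Proof of Proposition 1.* Let $e(w)$ be the vector formed by an orthonormal basis of $V$. Write the projection of $v_x$ onto $V$ as $u_x=\langle\theta_x,e\rangle$, so that $|\theta_x|\le1$. Put
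$$
f'(x)=m^{-1/2}\sum_ia_i(u_x1_E)(w_i),\qquad G'(x)=\xi(u_x).
$$
At each $x$, the root mean square of $f_m-f'$ is at most $\delta_V+\delta_E$, and that of $G-G'$ is at most $\delta_V$.

Let $\hat A=m^{-1}\sum_i(1_E\,ee^\top)(w_i)$ and $A=\mathbb E\hat A$, so that $0\preceq A\preceq\mathrm{Id}$. With an independent standard Gaussian vector $Z$, the processes $\langle\theta_x,\hat A^{1/2}Z\rangle$ and $\langle\theta_x,Z\rangle$ form a coupling of $f'$ and $G'$. Since $|\sqrt t-1|\le|t-1|$ for $t\ge0$, their root mean square difference at $x$ is at most
$$
\bigl(\mathbb E|(\hat A-A)\theta_x|^2\bigr)^{1/2}+|(\mathrm{Id}-A)\theta_x| .
$$
By independence, the square of the first term is at most $m^{-1}\mathbb E[u_x^2Q_V1_E]\le m^{-1}\sup_EQ_V$. The square of the second is at most
$$
\langle\theta_x,(\mathrm{Id}-A)\theta_x\rangle=\|u_x1_{E^c}\|^2\le(\delta_V+\delta_E)^2.
$$
The triangle inequality for $\mathcal W_{2,n}$ completes the proof. ∎

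## C Proofs of Section 3

*Proof of Lemma 1.* The restrictions to $I$ of polynomials in $\mathcal P_{dr^2}$ form a space of dimension $n\le\binom{dr^2+d}{d}\le(e(1+r^2))^d$. Fix a basis $u_1,\dots,u_n$, and choose $S=\{x_1,\dots,x_n\}\subset I$ to maximise $|\det(u_i(x_j))|$. By Cramer's rule, the Lagrange basis at $S$ is bounded by one on $I$. Hence $\|u\|_I\le n\|u\|_S$ for all $u\in\mathcal P_{dr^2}$. Taking $u=g^{dr}$ gives
$$
\|g\|_I\le(e(1+r^2))^{1/r}\|g\|_S\le2e\|g\|_S.
$$
Finally, $\log(2n)\le3\Gamma$. ∎

*Proof of Lemma 2.* A coupling of the values on a finite set extends to a coupling of the processes, by drawing each process from its conditional law given those values (Wiederhold et al., 2026, proof of Lemma 4).

Let $\mathcal E\subset\mathbb R^S$ be the set of vectors $(\mathbb E(f_k(x)-G(x))^2)_{x\in S}$ arising from couplings. The couplings of $f_k[S]$ and $G[S]$ form a convex, weakly compact set. The expectations are affine on it, and they are continuous because the marginals are fixed and square-integrable. Thus $\mathcal E$ is convex and compact, and the minimax theorem gives
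$$
\min_{\epsilon\in\mathcal E}\max_{x\in S}\epsilon_x=\max_\mu\min_{\epsilon\in\mathcal E}\sum_{x\in S}\mu_x\epsilon_x ,
$$
where $\mu$ ranges over probability vectors. If $\mu$ is rational, the inner minimum equals $\mathcal W_{2,n}^2$ for a sample that repeats each $x$ in proportion to $\mu_x$. It is therefore at most $\mathcal D_{\rm fin}(k)^2$. Continuity extends this bound to all $\mu$. ∎

*Proof of Theorem 1.* Let $S$ be the set from Lemma 1.

*Step 1 (independent blocks).* Write $m=Jk+k_0$ with $0\le k_0<k$, and put $k_1=\dots=k_J=k$. Take independent pairs $(f^{(b)},G^{(b)})$, $0\le b\le J$, where $f^{(b)}$ is a network of width $k_b$ and $G^{(b)}$ is an NNGP. Use the coupling of Lemma 2 for $b\ge1$ and the independent coupling for $b=0$, omitting that block if $k_0=0$. Then
$$
f=\sum_b\sqrt{k_b/m}\,f^{(b)},\qquad G=\sum_b\sqrt{k_b/m}\,G^{(b)}
$$
form a coupling of $f_m$ and its NNGP. With $D_b=\sqrt{k_b}(f^{(b)}-G^{(b)})$, Lemmas 1 and 4(3) give
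$$
m\,\mathcal D_{\rm fun}(m)^2\le C\Gamma\bigl(m\mathcal D_{\rm fin}(k)^2+2k\bigr)+C\Gamma^2\,\mathbb E\max_b\|D_b\|_S^2.\tag{3}
$$

*Step 2 (the largest block).* We bound the networks and the Gaussian processes separately, so the coupling plays no further role. Put $\Theta=\Gamma+\log(m/k)$ and $T=\{0,\dots,J\}\times S$, so that $\log(2|T|)\le C\Theta$. Lemma 4(1) gives $\mathbb E\max_bk_b\|G^{(b)}\|_S^2\le C\Theta k$.

Write $\sqrt{k_b}f^{(b)}=A_b+B_b$, where $A_b$ contains the neurons of block $b$ with $F(w_i)^2\le k$. Given the hidden weights, both parts are centred Gaussian. The conditional variance of $A_b(x)$ is a sum of independent terms in $[0,k]$ whose means add up to at most $k$. Applying Lemma 4(1) and then Lemma 4(2) on $T$ gives
$$
\mathbb E\max_b\|A_b\|_S^2\le C\Theta^2k .
$$
The conditional variance of $B_b(x)$ is at most the sum of $F(w_i)^21\{F(w_i)^2>k\}$ over the block. Applying Lemma 4(1) on $S$ gives
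$$
\mathbb E\max_b\|B_b\|_S^2\le\sum_b\mathbb E\|B_b\|_S^2\le C\Gamma mL(k).
$$
Inserting these three bounds in (3) proves part (1).

*Step 3 (the converse).* The first inequality of part (2) follows from the definitions. For the second, put $t=\frac12\sqrt{M/m}$ and $\psi(g)=(\|g\|_I-t)_+$. This function is $1$-Lipschitz, so
$$
\mathcal D_{\rm fun}(m)\ge(\mathbb E\psi(f_m)^2)^{1/2}-(\mathbb E\psi(G)^2)^{1/2}.
$$
Lemmas 1 and 4(1) give $\mathbb E\|G\|_I^2\le C\Gamma$, so the hypothesis on $M$ ensures $t\ge2\mathbb E\|G\|_I$. Gaussian concentration then gives $\mathbb P(\psi(G)>u)\le e^{-(t/2+u)^2/2}$ for $u>0$. Integrating, $\mathbb E\psi(G)^2\le2e^{-M/(32m)}$.

Let $F_*=\max_{i\le m}F(w_i)$. Given the hidden weights, there is an input at which $f_m$ is centred Gaussian with variance at least $F_*^2/m$. Hence $\|f_m\|_I\ge F_*/\sqrt m$ with conditional probability at least $0.3$. If also $F_*^2>M$, then $\psi(f_m)\ge F_*/(2\sqrt m)$. Therefore
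$$
\mathbb E\psi(f_m)^2\ge\frac{0.3}{4m}\,\mathbb E[F_*^2;\ F_*^2>M].
$$
Put $p=\mathbb P(F^2>M)$. If $mp\le\frac12$, the event that exactly one neuron has $F^2>M$ contributes $mL(M)(1-p)^{m-1}\ge mL(M)/2$ to the last expectation. If $mp>\frac12$, that expectation is at least $M(1-e^{-1/2})\ge M/3$. In both cases $\mathbb E\psi(f_m)^2\ge\frac1{40}\min\{L(M),M/m\}$, which proves part (2). ∎

*Proof of Lemma 3.* We use the perturbation argument of Davis and Kahan (1970). By rotation, assume $v(w)=p(w_1)$, and write $w=(w_1,w')$. The operator
$$
\mathcal L=-\frac1{d-1}\sum_{i<j}(w_i\partial_j-w_j\partial_i)^2
$$
acts as $\omega_l$ on the range of $\Pi_l$. The operator $\mathcal Np=zp'-p''$ acts as $j$ on $h_j$. Direct differentiation gives
$$
\mathcal Lv=(\mathcal Np)(w_1)-\Bigl(\frac{|w'|^2}{d-1}-1\Bigr)p''(w_1).
$$
Since $w'$ is independent of $w_1$ and $\|p''\|\le q\|p\|$, the last term has norm at most $q\sqrt{2/(d-1)}\,\|p\|$.

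Let $\Pi$ be the sum of the projections in the statement. Let $\sigma$ be the operator norm of $p\mapsto\Pi v$ on the given span, and let $a$ and $b$ be the midpoint and half-length of $[q_0,q]$. Subtract $av$ from both sides of the identity and apply $\Pi$. For $\|p\|=1$ we obtain
$$
(b+\tau)\|\Pi v\|\le\|(\mathcal L-a)\Pi v\|\le\sigma b+q\sqrt{2/(d-1)} .
$$
Maximising over $p$ gives $\tau\sigma\le q\sqrt{2/(d-1)}$. ∎

*Proof of Theorem 2.* Throughout, $\delta>0$ is small and fixed while $r\to\infty$. In setting (W), all upper bounds below are uniform over admissible pairs.

*Step 1 (the activation for the lower bounds).* In (M), let $\phi_*$ be the normalised monomial. In (W), let $\phi_*=b^{-1/2}\sum_{r-b<j\le r}h_j$ with $b=\lfloor\sqrt r\rfloor$. In both cases $\|\phi_*\|=1$, so $\phi_*$ is admissible on the unit sphere. We claim:

- (i) $\phi_*$ is within $e^{-\Omega(r)}$ of its projection onto $\operatorname{span}\{h_j:|j-\eta r|\le\delta r\}$.
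- (ii) Under the probability measure $\phi_*(z)^2\gamma_1(dz)$, we have $z^2/r\to4\eta$ in probability.
- (iii) For each $t>4\eta$, we have $\inf_{z\ge\sqrt{tr}}\phi_*(z)^2\ge e^{r\Lambda(t)-o(r)}$.

In (M), the nonzero squared Hermite coefficients $p_j$ satisfy
$$
\frac{p_{j+2}}{p_j}=\frac{(r-j)^2}{(j+1)(j+2)} .
$$
They decay geometrically away from the interval $|j-r/2|\le\delta r/2$, which gives (i). In (ii), $z^2$ has the law $\chi^2_{2r+1}$. Stirling's formula gives (iii).

In (W), (i) is immediate. Claim (iii) follows from (F2), since $\phi_*\ge b^{-1/2}h_r$ beyond $2\sqrt r$. For (ii), use $zh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. The polynomial $(z-2\sqrt r)\phi_*$ has four Hermite coefficients of size $O(\sqrt{r/b})$ and fewer than $b$ other nonzero ones, each of size $O(b^{-1/2})$. Its squared norm is therefore $o(r)$, and (ii) follows from Chebyshev's inequality.

*Step 2 (finite samples above the threshold).* Put $q=\lfloor(\eta+\delta)r\rfloor$. Every $v_x$ is within $e^{-\Omega(r)}$ of a function $p(\langle w,u\rangle)$ with $|u|=1$, $\deg p\le q$ and $\|p\|\le1$. In (M) this follows from (i), and in (W) we take $p(z)=\phi(|x|z)$.

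By (1) in dimension one and (2), the integral of $p^2\,d\gamma_1$ over $\{z^2>tq\}$ is $O(e^{q(\Lambda_{\rm W}(t)-t/2)})=e^{-\Omega(r)}$ for each $t>4$. The component of $w$ orthogonal to $u$ is independent of $\langle w,u\rangle$ and obeys (F3). Hence Proposition 1 applies with $\delta_E=e^{-\Omega(r)}$ to
$$
E=\{w:(\lambda-\delta)r\le|w|^2\le(\lambda+4\eta+6\delta)r\}.
$$

We make two choices of $V$. First take $V=\mathcal P_q$, so that $\delta_V=e^{-\Omega(r)}$. Using (1) and taking $\delta$ small, we find
$$
\mathcal D_{\rm fin}(m)=e^{-\Omega(r)}\quad\text{if}\quad c>c_0:=\inf_{0<s<1}\Bigl\{-\eta\log s-\frac\lambda2\log(1-s^2)+\frac{s(\lambda+4\eta)}{1+s}\Bigr\}.\tag{4}
$$

Next let $l_+$ be the largest $l$ with $\omega_l\le q+\delta r$, and take $V=\sum_{l\le l_+}\Pi_l\mathcal P_q\subset\mathcal P_q$. Lemma 3 gives $\delta_V\to0$. Each $g\in V$ has the form
$$
g(w)=\sum_Yg_Y(|w|)\,Y(w/|w|),
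$$
where $Y$ runs over an orthonormal basis of the harmonics of degree at most $l_+$ and each $g_Y$ is a polynomial of degree at most $q$. Such polynomials satisfy $g_Y(\rho)^2\le(q+1)^2\int_\rho^{\rho+1}g_Y^2$ (Wiederhold et al., 2026, Lemma 2). Also $\sum_YY^2=\sum_{l\le l_+}N_l$. Writing $\chi$ for the density of $|w|$, the Cauchy–Schwarz inequality gives
$$
Q_V(w)\le\frac{(l_++1)N_{l_+}(q+1)^2}{\min_{[|w|,|w|+1]}\chi}.
$$
Now $l_+/r\to\ell_+$, where $\ell_+(\ell_++\lambda)=(\eta+2\delta)\lambda$. By (F3) and (F4), for small $\delta$,
$$
r^{-1}\log\sup_EQ_V\le H_\lambda(\ell_+)+R_\lambda(\lambda+4\eta+6\delta)+o(1).
$$
The limit of the right side tends to $c_{\rm fin}$ as $\delta\to0$. Thus $\mathcal D_{\rm fin}(m)\to0$ for $c>c_{\rm fin}$.

*Step 3 (finite samples below the threshold).* Take $\phi_*$ on the unit sphere, and let $\mathcal H$ be the $L^2$ space of its uniform probability measure. Along equidistributed samples, the empirical norms converge to $\|\cdot\|_{\mathcal H}$ uniformly on the unit ball of the finite-dimensional space $\mathcal P_r|_I$. Hence $\mathcal D_{\rm fin}(m)\ge\mathcal W_2^{\mathcal H}(f_m,G)$. Both processes have mean squared norm one, so it suffices to show that $\mathbb E\langle f_m,G\rangle_{\mathcal H}\le o(1)$ uniformly over couplings. We may assume that the coupling also carries the weights, by drawing them from their conditional law given $f_m$.

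Let $Z_l$ be the reproducing kernel of the degree-$l$ harmonics in $\mathcal H$. For $w=\rho u$ with $|u|=1$, the neuron $g_w(x)=v_x(w)$ has an expansion $\sum_{l\le r}\beta_l(\rho)Z_l(u,x)$. This is symmetric in $u$ and $x$, so the degree-$l$ component of $G$ is $G_l(x)=\xi(\Pi_lv_x)$. Its variance $\sigma_l^2=\|\Pi_lv_x\|^2$ does not depend on $x$, and $\sum_l\sigma_l^2=1$.

Let $l_-$ be the smallest $l$ with $\omega_l\ge(\eta-2\delta)r$, and put $G'=\sum_{l\ge l_-}G_l$. By (i) and Lemma 3, $\mathbb E\|G-G'\|_{\mathcal H}^2\to0$. Since $\|g_w\|_{\mathcal H}^2=\sum_l\beta_l(\rho)^2N_l$, for every $w$ we have
$$
|\langle g_w,G'\rangle_{\mathcal H}|=\Bigl|\sum_{l\ge l_-}\beta_l(\rho)G_l(u)\Bigr|\le\|g_w\|_{\mathcal H}\,U,\qquad U^2:=\frac1{N_{l_-}}\sum_l\|G_l\|_I^2.
$$
Lemmas 1 and 4(1) give $\mathbb EU^2\le C\Gamma/N_{l_-}$.

Let $B=\{w:|w|^2\ge(\lambda+4\eta-\delta)r\}$, and let $f'$ be the part of $f_m$ formed by the neurons with $w_i\in B$. By (ii) and (F3), $\mathbb E\|f_m-f'\|_{\mathcal H}^2=\|v_x1_{B^c}\|^2\to0$. Moreover,
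$$
\langle f',G'\rangle_{\mathcal H}\le U\Sigma,\qquad\Sigma:=m^{-1/2}\sum_i|a_i|\,\|g_{w_i}\|_{\mathcal H}1_B(w_i).
$$
Expanding the square and using $\mathbb E\|g_w\|_{\mathcal H}^2=1$ gives $\mathbb E\Sigma^2\le1+m\gamma_d(B)$. Consequently, under every coupling,
$$
\mathbb E\langle f_m,G\rangle_{\mathcal H}\le o(1)+\Bigl(\frac{C\Gamma(1+m\gamma_d(B))}{N_{l_-}}\Bigr)^{1/2}.
$$
By (F3) and (F4), this tends to zero if $c<c_{\rm fin}$ and $\delta$ is small. Hence $\mathcal D_{\rm fin}(m)\to\sqrt2$. Comparison with (4) also shows that $c_{\rm fin}\le c_0$.

*Step 4 (the thresholds differ).* We find $t_0>\lambda+4\eta$ such that
$$
c_0\le\Lambda(t_0)\qquad\text{and}\qquad R_\lambda(t_0)<\Lambda(t_0).\tag{5}
$$
In (W), choose $s\in(0,1)$ with $\lambda=2(1-s)^3/(s(2-s))$, which is possible by continuity. Put
$$
t_0=\frac{(1+s)^2}{s}=4+\lambda+\frac{\lambda s}{2(1-s)}=4+\lambda+\frac{(1-s)^2}{2-s}.
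$$
Inserting $-\log(1-s^2)\le s^2/(1-s^2)$ in (4) gives $c_0\le-\log s+st_0/(1+s)=\Lambda_{\rm W}(t_0)$. Also,
$$
R_\lambda(t_0)<\frac{t_0-\lambda}2\le2+\frac{(1-s)^2}2\le1+s-\log s=\Lambda_{\rm W}(t_0).
$$

In (M), let $t_1$ be the point just constructed for the parameter $2\lambda$, and put $t_0=t_1/2$. The value of $c_0$ is half its value in (W) at $2\lambda$, and $R_\lambda(t_0)=\frac12R_{2\lambda}(t_1)$. Integrating the derivative bound in (2) from $\Lambda_{\rm W}(4)=2$ gives $\frac12\Lambda_{\rm W}(t_1)\le\Lambda_{\rm M}(t_0)$. This proves (5) in both settings.

The function $\Lambda-R_\lambda$ is concave, positive at $t_0$, and tends to $-\infty$. Its largest zero therefore satisfies $t_*>t_0$ and $\Lambda'(t_*)<R_\lambda'(t_*)$. Since $\Lambda$ is strictly increasing,
$$
c_{\rm fin}\le c_0\le\Lambda(t_0)<\Lambda(t_*)=c_{\rm fun}.\tag{6}
$$

*Step 5 (the function above the threshold).* Let $c_{\rm fun}<c'<c$ and $k=\lceil e^{c'r}\rceil$. Put $\theta_0=\Lambda'(t_*)$ and $\theta=R_\lambda'(t_*)=\frac12(1-\lambda/t_*)$, so that $0<\theta_0<\theta$. Uniformly in $w$,
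$$
F(w)^2\le O(1)\exp\bigl(rc_{\rm fun}+\theta_0(|w|^2-t_*r)\bigr).
$$
In (M) this follows from Stirling's formula and the concavity of $\Lambda_{\rm M}$. In (W) it follows from (1) in dimension one, applied to $\phi(|x|\,\cdot)$ with the minimising $s$ for $t_*$.

Thus there is $\epsilon>0$ such that, for large $r$, $F^2>k$ forces $|w|^2\ge(t_*+\epsilon)r$. Since $\mathbb Ee^{\theta|w|^2}=(t_*/\lambda)^{d/2}=e^{r(\theta t_*-c_{\rm fun})+o(r)}$, we obtain
$$
L(k)\le O(1)\,e^{rc_{\rm fun}-(\theta-\theta_0)\epsilon r}\,\mathbb Ee^{\theta(|w|^2-t_*r)}=e^{-\Omega(r)}.
$$
By (4) and (6), also $\mathcal D_{\rm fin}(k)=e^{-\Omega(r)}$. As $\Gamma=O(r\log r)$, Theorem 1(1) gives $\mathcal D_{\rm fun}(m)\to0$.

*Step 6 (the function below the threshold).* Let $c<c'<c_{\rm fun}$, and take $\phi_*$ on the sphere, so that $F(w)\ge|\phi_*(|w|)|$. Choose $t\in(t_0,t_*)$ with $\Lambda(t)>c'$. By (iii) and (F3),
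$$
L(e^{c'r})\ge e^{r(\Lambda(t)-R_\lambda(t))-o(r)}\to\infty .
$$
Theorem 1(2) with $M=e^{c'r}$ gives $\mathcal D_{\rm fun}(m)\to\infty$. ∎

*Proof of Corollary 1.* The first two claims follow from Theorem 2 and $\mathbb E\|G\|_I^2\le C\Gamma$. For the third, note that
$$
R_\lambda(\lambda+2)<1<\Lambda_{\rm M}(\lambda+2).
$$
By concavity, $\Lambda_{\rm M}>R_\lambda$ on $[\lambda+2,t_*)$. Since $R_\lambda(\lambda+2)<c<R_\lambda(t_*)$, the equation $R_\lambda=c$ has a solution in the interior of this interval. For $t$ slightly below that solution, $R_\lambda(t)<c<\Lambda_{\rm M}(t)$.

By (F3), the longest weight vector $w_i$ satisfies $|w_i|^2\ge tr$ with probability tending to one. On this event, and given the hidden weights, $f_m(w_i/|w_i|)$ is centred Gaussian with variance at least $e^{r(\Lambda_{\rm M}(t)-c)-o(r)}$. Any positive $\beta<(\Lambda_{\rm M}(t)-c)/2$ has the required property. ∎

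*Proof of Theorem 3.* Write $m_y$ for the width in the statement.

*Step 1 (the Lindeberg term).* We have $F^2=|w|^{2r}/(2r-1)!!$ and
$$
\mathbb EF^2=\prod_{j=0}^{r-1}\frac{d+2j}{1+2j}\asymp r^{(d-1)/2}.
$$
By homogeneity, $|w|^2$ has the law $\chi^2_{2r+d}$ under both probability measures $F^2\,d\gamma_d/\mathbb EF^2$ and $v_x^2\,d\gamma_d$. Let $\pi_y$ be the probability of $\{F^2>m_y\}$ under either of them. By Stirling's formula, this event has the form
$$
|w|^2>2r+2y\sqrt{r\log r}+O(\log r).
$$
Cramér's moderate deviation theorem gives $\pi_y=r^{-y^2/2+o(1)}$ for $y>0$, and the central limit theorem gives $\pi_y\to1$ for $y<0$. In particular,
$$
L(m_y)=\pi_y\,\mathbb EF^2=r^{(d-1-y^2)/2+o(1)}\qquad(y>0).\tag{7}
$$

*Step 2 (finite samples).* Let $0<y'<y$. Apply Proposition 1 with $E=\{F^2\le m_{y'}\}$ and with $V$ the homogeneous polynomials of degree $r$, so that $\delta_V=0$. Rotation invariance and homogeneity give $Q_V=\dim V\cdot F^2/\mathbb EF^2\le(r+1)^dF^2$. Hence
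$$
\mathcal D_{\rm fin}(m_y)\le2\sqrt{\pi_{y'}}+\bigl((r+1)^dm_{y'}/m_y\bigr)^{1/2}=r^{-y'^2/4+o(1)}.\tag{8}
$$

Now let $y<y'<0$. By Markov's inequality, the probability that some neuron has $F^2>m_{y'}$ is at most $m_y\mathbb EF^2/m_{y'}\to0$. The remaining neurons contribute variance $1-\pi_{y'}\to0$ at a fixed input $x$. Thus $f_{m_y}(x)\to0$ in probability, although its variance is one. Since $G(x)$ is standard Gaussian, $\mathbb E[f_{m_y}(x)G(x)]\to0$ uniformly over couplings. Therefore $\mathcal D_{\rm fin}(m_y)\to\sqrt2$.

*Step 3 (the function).* Here $\Gamma=O(\log r)$. If $y>\sqrt{d-1}$, choose $y'\in(\sqrt{d-1},y)$ and apply Theorem 1(1) with $k=m_{y'}$. By (7) and (8), all three terms tend to zero. If $y<\sqrt{d-1}$, choose $y'\in(\max\{y,0\},\sqrt{d-1})$ and apply Theorem 1(2) with $M=m_{y'}$. Then $M/(\Gamma m_y)\to\infty$, and $L(M)\to\infty$ by (7). Hence $\mathcal D_{\rm fun}(m_y)\to\infty$. ∎
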